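# A Sharp Approximation Threshold for Deterministic Markov Policies in Constrained MDPs and Vehicle Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidding-based vehicle sharing has been modeled as a finite-horizon constrained Markov decision problem (CMDP), to be solved over deterministic Markov policies by two-phase dynamic programming. We ask how well any efficient algorithm can do in this policy class, if it may both lose reward and violate the constraint. Scale total reward and total cost to $[0,1]$. Unless $\mathrm P=\mathrm{NP}$, a loss of $a_0$ with a violation of $a_1$ can be guaranteed in polynomial time if and only if $a_0+a_1\ge1$. Two-phase dynamic programming with a Lagrange multiplier attains this boundary. With $K$ constraints, the condition is $a_0+\dots+a_K\ge K$. In the vehicle sharing model, no constant fraction of revenue and utilization can be guaranteed together, even with one vehicle and four stations. In contrast, a deterministic policy with $M\ge2$ memory states can be computed whenever $a_0+a_1>1/M$. Our construction also settles an open question on robust deterministic policies.

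## 1 Introduction

In a one-way vehicle sharing system, every accepted rental earns a fare and also determines where and when a vehicle next becomes free. Chow, Yu and Pavone [3] let customers bid for trips, possibly with negative bids, and maximize expected revenue subject to a lower bound on expected utilization. To avoid coordination failures, they require the policy to be a deterministic function of the current state, which includes the time. They propose a two-phase dynamic programming (DP) algorithm, which first prunes actions and then optimizes over those that remain.

This algorithm is lexicographic, and it does not solve the constrained problem in general (see Section 3). One would expect a more elaborate method to come much closer. We show that, once a Lagrange multiplier is added to the first phase, no polynomial-time method has a better worst-case guarantee.

*Literature Review*: The difficulty of a CMDP depends on the policy class. Over randomized policies it is a linear program [1], and with one constraint a mixture of two deterministic policies is optimal [2]. Lexicographic DP goes back at least to [7].

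Over deterministic policies, exact optimization is NP-hard, by reductions from Hamiltonian cycle in the discounted case [5] and from knapsack at short horizons [11]. Nevertheless, McMahan [12] gives a fully polynomial approximation scheme for a single constraint. His policies are deterministic but carry information about the past, so they lie outside the class required in [3]. Gan and Mandal [8] prove intractability for stationary policies in a different model, where constraints are imposed on subprocesses.

The closest work is that of Wu, Demeulemeester and Matuschke [13], in which an adversary may lower the rewards of a limited number of terminal states. They prove inapproximability for many deviations, by a reduction from disjoint paths. They also give a constant-factor algorithm for two stages and one deviation. They leave open whether a constant factor is possible with a constant number of deviations and an arbitrary horizon.

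Like [13], we use the fact that trajectories which meet under a deterministic Markov policy must take the same action. Our chain of binary choices crossed by other paths is in the style of [4]. A direct reduction from disjoint paths is not enough here, however. With many paths, a single collision affects little probability. With a constant number of paths, the problem is polynomial on acyclic graphs [6], and the time counter makes the state graph acyclic.

*Contributions*: We obtain three results.

- We determine exactly which combinations of reward loss and constraint violation can be guaranteed in polynomial time, for every fixed number of constraints. The algorithm uses classical ingredients, and the matching lower bound is the main result.
- We give a general construction that turns a gap between randomized and deterministic policies into hardness of approximation. It applies to the model of [3] with a single vehicle, and it answers the question of [13] in the negative.
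- We show that one bit of memory already breaks the threshold, and that $M$ memory states reduce it to at most $1/M$, whatever the horizon.

The body of the paper contains the constructions and statements. The proofs are collected in the appendix.

## 2 Mathematical Model

We recall the vehicle sharing model, and then state the general CMDP and the notion of approximation.

### 2.1 Vehicle Sharing Model and Problem Data

We need the model of [3] only for one vehicle. Its state is $(t,q_t,\tau_t)$, where $q_t$ is the current or destination station and $\tau_t$ is the remaining travel time. In each slot, each station receives a Poisson number of requests. A request consists of a destination, a duration $\Delta$ and a fare $F$, drawn independently from a law that depends on the station and the time.

When $\tau_t=0$, the policy names a destination as a function of the state. If there are requests for that trip, the highest ranked one is served, and the vehicle is free again at time $t+\Delta+1$. Otherwise the vehicle idles. Positive bids are ranked by $F/\Delta$ and negative bids by $F\Delta$. We break ties by order of arrival. Our instances contain no round-trip requests.

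The objective is the expected sum of fares. The utilization constraint has the form
$$\mathbb E\Big[\sum_t\tau_t\Big]\ge\overline U .$$

### 2.2 CMDP Formulation

A finite-horizon CMDP has a state space $\mathbf X$, action sets $\mathbf U(x)$, an initial state $x_0$ and rational transition probabilities, all given explicitly. Each state includes a time counter, which runs from $0$ to $T$. There is a reward $\mathbf R$, and there are costs $\mathbf D_1,\dots,\mathbf D_K$ with budgets $d_1,\dots,d_K$, where $K\ge1$.

After shifting and scaling, we assume that each of these functions is nonnegative and sums to at most $1$ along every trajectory. We write $R(\mu)$ and $D_i(\mu)$ for the expected totals under a policy $\mu$, and omit the index when $K=1$. Let $\Pi_{MD}$ be the set of deterministic Markov policies.

> **Problem $\mathcal{OPT}$** – Maximize $R(\mu)$ over $\mu\in\Pi_{MD}$, subject to $D_i(\mu)\le d_i$ for $i=1,\dots,K$.

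Denote the optimal value by $R^*$.

### 2.3 Approximate Solutions

Fix rational tolerances $a=(a_0,\dots,a_K)\in[0,1]^{K+1}$.

> **Problem $\mathcal{APX}(a)$** – Given a feasible instance of $\mathcal{OPT}$, find $\mu\in\Pi_{MD}$ with
> $$R(\mu)\ge R^*-a_0,\qquad D_i(\mu)\le d_i+a_i\quad(i=1,\dots,K).$$

The benchmark $R^*$ is itself attained by a deterministic Markov policy. Hence a solution always exists, and the only obstacle is computational.

## 3 Two-Phase Dynamic Programming with a Multiplier

The first phase in [3] retains only actions that minimize the expected remaining cost. This can remove the optimum. For example, consider a single choice between the reward–cost pairs $(0,0)$ and $(1,1/2)$, with budget $1/2$. We therefore use the following version for $K=1$, with a multiplier $\theta\ge0$.

### 3.1 Phase 1: Pruning the Actions

Compute the optimal $Q$-function for the reward $\mathbf R-\theta\mathbf D$ by backward induction. At every state, retain the maximizing actions.

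### 3.2 Phase 2: Optimizing over the Retained Actions

Using only retained actions, compute a policy $\mu^-\in\Pi_{MD}$ that minimizes the expected cost from every state, and a policy $\mu^+\in\Pi_{MD}$ that maximizes it. The next lemma is a form of the classical two-policy theorem [1, 2].

**Lemma 1.** *Start the process from any sub-probability distribution on $\mathbf X$, and suppose that some policy meets a given budget. One can compute $\theta\ge0$ in polynomial time such that the reward–cost pair of an optimal randomized policy lies on the segment joining those of $\mu^-$ and $\mu^+$.*

Choosing the appropriate endpoint gives the following guarantee.

**Theorem 1 (Achievable Tolerances).** *If $a_0+\dots+a_K\ge K$, then $\mathcal{APX}(a)$ is solvable in polynomial time. For $K=1$, one of the two policies $\mu^\pm$ is a solution.*

The guarantee is weak. With one constraint and equal tolerances, it concedes half of the entire range in both reward and cost. We now show that it cannot be improved.

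## 4 Optimality of the Two-Phase Guarantee

A *network* is a finite acyclic directed graph with a source. Each vertex is a terminal, a *decision vertex* with two successors, or a *chance vertex* with a given distribution on its successors. A deterministic policy selects one successor at each decision vertex.

A network with terminal rewards and costs is a CMDP in the sense of Section 2.2. Assign time $i$ to the $i$-th vertex in a topological order, subdivide each edge by single-successor states, and extend the terminals to a common final time. A network with $N$ vertices and $O(N)$ edges then has $O(N^2)$ states. Each vertex is reachable at only one time, so the deterministic policies of the network are exactly those of $\Pi_{MD}$.

### 4.1 The Switch

Let $G$ be a graph with $n\ge2$ vertices and edges $e_1,\dots,e_m$. Let $k\in\{1,\dots,n\}$, and let $\varepsilon\le1/10$ be the reciprocal of an integer. Set
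$$\rho=\frac{\varepsilon}{n},\qquad \eta=\frac{\varepsilon\rho}{4},\qquad \kappa=\frac{\eta k}{n},\qquad L=\Big\lceil\frac1{\varepsilon\kappa}\Big\rceil .\tag{1}$$

The *switch* $\mathcal S(G,k,\varepsilon)$ is a network with three terminals: two exits $A$ and $B$, and a loss terminal $\bot$. It consists of $L$ stages with entries $h_1,\dots,h_L$. The source is $h_1$, and we put $h_{L+1}=A$. Stage $\ell$ has its own copy of the following vertices.

- **Entry.** The chance vertex $h_\ell$ moves to $c_0$ with probability $1-\eta$. For each vertex $v$ of $G$, it moves to $s_v$ with probability $\eta/n$.
- **Spine.** There are vertices $c_0,\dots,c_m$, with $c_m=h_{\ell+1}$. For $e_j=\{v,w\}$, the decision vertex $c_{j-1}$ has successors $y_{j,v}$ and $y_{j,w}$. Both are decision vertices that have $c_j$ as one successor.
- **Lanes.** If $v$ belongs to the edges with indices $j_1<\dots<j_r$, its lane is the path
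$$s_v\to y_{j_1,v}\to\text{toll}\to y_{j_2,v}\to\text{toll}\to\cdots\to y_{j_r,v}\to\text{toll}\to B .$$
 If $r=0$, the lane is $s_v\to B$. The other successor of the decision vertex $s_v$ is $c_m$.
- **Tolls.** Each toll is a separate chance vertex. It moves to $\bot$ with probability $\rho$, and otherwise continues along its lane.

The switch is acyclic, because the edge index $j$ never decreases along a path within a stage. It has $O(n^4/\varepsilon^3)$ vertices and edges. Write $p_A,p_B,p_\bot$ for the terminal probabilities under a policy.

Almost all the probability in a stage travels together along the spine. It passes through one endpoint of every edge of $G$ and blocks the lane of that endpoint. The lanes left open therefore form an independent set, whose size governs how fast probability can leak to $B$.

The tolls stop the main flow from using lanes as shortcuts. A leaking trajectory pays tolls in only one stage, which is cheap because $n\rho=\varepsilon$. A shortcut loses about $\rho$ of the main flow and releases at most $\eta\ll\rho$ of it.

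**Lemma 2 (Switch Lemma).**

1. *If $G$ has an independent set of size $k$, then for every $p\in[0,1]$ there is a deterministic policy for which $(p_A,p_B,p_\bot)$ is within total variation distance $2\varepsilon$ of $(p,1-p,0)$.*
2. *From any deterministic policy with $\min\{p_A,p_B\}>\varepsilon$, one can compute in polynomial time an independent set of $G$ of size greater than $\varepsilon^2k/4$.*

Thus a large independent set lets the switch imitate any coin, while even a very biased coin reveals a fairly large independent set.

### 4.2 From Randomization Gaps to Hardness

Given a network $\mathcal N$, form $\mathcal N[G,k,\varepsilon]$ by replacing each decision vertex with its own copy of the switch. The exits of the copy lead to the two successors of that vertex. All copies share the terminal $\bot$.

**Theorem 2 (Gap Transfer).** *Let $\mathcal N$ have $J$ decision vertices.*

1. *Suppose that $G$ has an independent set of size $k$. Then the terminal law of every randomized Markov policy of $\mathcal N$ is within total variation distance $2J\varepsilon$ of that of a deterministic policy of $\mathcal N[G,k,\varepsilon]$.*
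2. *From a deterministic policy $\mu$ of $\mathcal N[G,k,\varepsilon]$, one can compute in polynomial time either an independent set of size greater than $\varepsilon^2k/4$, or a deterministic policy $\mu'$ of $\mathcal N$ such that*
$$\mathbb E_\mu f\le\mathbb E_{\mu'}f+J\varepsilon$$
 *for every $[0,1]$-valued function $f$ of the terminal with $f(\bot)=0$.*

Applying this to a single choice among at most $K+1$ outcomes gives the main result.

**Theorem 3 (Approximation Threshold).** *Assume $\mathrm P\ne\mathrm{NP}$. For fixed $K$ and $a$, problem $\mathcal{APX}(a)$ is solvable in polynomial time if and only if*
$$a_0+a_1+\dots+a_K\ge K .$$
*For $K=1$, no polynomial-time algorithm achieves even $a_0=a_1=\frac12-|\mathbf X|^{-1/40}$ on all sufficiently large instances. The lower bounds hold with two actions per state and with terminal rewards and costs in $\{0,1\}$.*

The lower bounds extend to randomized algorithms under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$. An explicit CMDP can be simulated, so they also cover every polynomial-time learning method that outputs a policy in $\Pi_{MD}$. This includes variants of two-phase $Q$-learning.

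The switch also answers the question of [13].

**Corollary 1.** *Consider finite-horizon MDPs with terminal rewards in $\{0,1\}$, in which an adversary sees the policy and may then lower the reward of one terminal state to $0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a policy in $\Pi_{MD}$ whose worst-case reward is at least $|\mathbf X|^{-1/40}$ times the optimum over $\Pi_{MD}$. In particular, there is no constant-factor approximation.*

### 4.3 Vehicle Sharing with One Vehicle

The vehicle sharing model has special structure. Its randomness comes from requests, and the operator can always wait. The switch can still be embedded in it, by encoding vertices as arrival times. Fares proportional to time make waiting unprofitable, and one negative bid at the start cancels their total.

**Theorem 4 (Hardness of Vehicle Sharing).** *Fix $\gamma\in(0,1]$ and assume $\mathrm P\ne\mathrm{NP}$. Consider feasible instances of Section 2.1 with one vehicle, four stations and positive optimal revenue over $\Pi_{MD}$. No polynomial-time algorithm always returns a policy in $\Pi_{MD}$ with at least $\gamma$ times the optimal revenue and with utilization at least $\gamma\overline U$. This holds even if the horizon, durations and fares are written in unary.*

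These instances have polynomially many states. The difficulty is therefore separate from the exponential growth of the state space with the size of the fleet.

## 5 Deterministic Policies with Memory

A deterministic policy with *$M$ memory states* keeps a value $m_t\in\{1,\dots,M\}$. Its action is a function of $(x_t,m_t)$, and $m_{t+1}$ is a function of $(x_t,m_t,x_{t+1})$. The case $M=1$ is $\Pi_{MD}$.

**Theorem 5 (Memory Compression).** *Let $K=1$, $M\ge2$ and $a_0+a_1\ge1/M$. For every deterministic history-dependent policy $\nu$ with $D(\nu)\le d$, there is a deterministic policy $\mu$ with $M$ memory states such that*
$$R(\mu)\ge R(\nu)-a_0,\qquad D(\mu)\le d+a_1 .$$
*On a feasible instance of $\mathcal{OPT}$, a policy with $M$ memory states, reward at least $R^*-a_0-\delta$ and cost at most $d+a_1$ can be computed in time polynomial in the input size, $M$ and $1/\delta$.*

For an operator, this means that the requirement of determinism can be kept at little cost, provided the dispatcher stores a few bits.

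## 6 Conclusion

We have determined the approximation threshold of finite-horizon CMDPs over deterministic Markov policies. With one constraint, two-phase DP with a multiplier is optimal in the worst case among polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$. The obstruction appears in vehicle sharing with a single vehicle, and a small amount of memory removes most of it.

Three questions remain open: **1)** Does the threshold change when reward and cost coincide, so that the loss terminal is unavailable? **2)** What is the exact threshold for $M\ge2$ memory states? **3)** Does Theorem 4 hold without negative bids?

## A Appendix: Technical Proofs

We use the following published results.

- **(F1)** For a finite-horizon MDP with a given starting distribution, the state-action occupation measures of all policies form a polytope described by the flow equations. Its vertices come from policies in $\Pi_{MD}$ [1]. A rational point of such a polytope can be written as a convex combination of vertices in polynomial time [9].
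- **(F2)** For every $\delta>0$, it is NP-hard to approximate the independence number $\alpha(G)$ of an $n$-vertex graph within a factor $n^{1-\delta}$ ([14], derandomizing [10]).
- **(F3)** For a finite-horizon CMDP with bounded rewards and one expected-cost constraint, one can compute a feasible deterministic history-dependent policy whose reward is within $\delta$ of the best such policy, if one exists. Computing the policy and its actions takes time polynomial in the input size and $1/\delta$ [12].

### A.1 Proof of Lemma 1

Maximize the reward over the polytope in (F1), subject to the budget. Let $z$ be an optimal point, and let $\theta\ge0$ be an optimal dual multiplier of the budget constraint. Both are computable in polynomial time.

By duality, $z$ maximizes $R-\theta D$ over the whole polytope. It is therefore supported on actions retained in Phase 1, and its cost lies between those of $\mu^-$ and $\mu^+$. All three have the same value of $R-\theta D$. Hence the convex combination of $\mu^-$ and $\mu^+$ that matches the cost of $z$ also matches its reward. ∎

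### A.2 Proof of Theorem 1

Solve the linear program over randomized policies, and write the optimum as a mixture of polynomially many policies in $\Pi_{MD}$, using (F1). For $K=1$, use the mixture of $\mu^\pm$ given by Lemma 1.

Draw $\mu$ from the mixture, and put $Y_0=R(\mu)$ and $Y_i=1-D_i(\mu)$ for $i\ge1$. These variables lie in $[0,1]$. Their means satisfy $g_0\ge R^*$ and $g_i\ge1-d_i$.

Let $\pi_i=\mathbb P(Y_i<g_i-a_i)$. If $\pi_i>0$, then $g_i>a_i$ and
$$g_i<\pi_i(g_i-a_i)+(1-\pi_i).$$
Rearranging gives
$$1-\pi_i>(1-\pi_i)g_i+\pi_ia_i\ge a_i .$$
Thus either every $\pi_i$ is zero, or $\sum_i\pi_i<\sum_i(1-a_i)\le1$. In both cases some policy in the mixture has $Y_i\ge g_i-a_i$ for all $i$. We find it by evaluating each policy. ∎

### A.3 Proof of Lemma 2

By (1), we have $\kappa\le\eta<\varepsilon$ and $1/\varepsilon\le L\kappa\le2/\varepsilon$.

**Step 1 (Imitating a coin).** Let $I$ be an independent set of size $k$, and fix $r\in\{0,\dots,L\}$. Define a policy as follows.

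- Each $c_{j-1}$ selects a vertex $y_{j,v}$ with $v\notin I$. One exists because $I$ is independent.
- Each $y_{j,v}$ follows its lane if $v\in I$, and selects $c_j$ otherwise.
- The vertex $s_v$ enters its lane if $v\in I$ and the stage is one of the first $r$. Otherwise it selects $c_m$.

In each of the first $r$ stages, a trajectory enters a lane with probability $\eta k/n=\kappa$. It then follows that lane to $B$ or $\bot$. Every other trajectory reaches the next stage. Therefore $p_A=(1-\kappa)^r$. A trajectory meets fewer than $n$ tolls in total, so $p_\bot\le n\rho=\varepsilon$.

As $r$ increases, $p_A$ decreases from $1$ in steps of at most $\kappa$. Its last value satisfies
$$(1-\kappa)^L\le\frac1{1+L\kappa}\le\varepsilon .$$
Hence some $r$ gives $|p_A-p|\le\varepsilon$. Then $|p_B-(1-p)|\le2\varepsilon$, and the total variation distance is at most $(\varepsilon+2\varepsilon+\varepsilon)/2=2\varepsilon$.

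**Step 2 (Recovering an independent set).** Fix a deterministic policy with $p_A,p_B>\varepsilon$. The *trunk* of stage $\ell$ is the path that starts at $c_0$, follows the policy, and continues along the lane at every toll. It ends at $h_{\ell+1}$ or at $B$.

If some trunk ended at $B$, then a trajectory could pass that stage only through one of the vertices $s_v$. This would give $p_A\le\eta<\varepsilon$. So every trunk ends at $h_{\ell+1}$. Consequently, a trajectory can reach $B$ within a stage only if it starts that stage at some $s_v$.

Let $w_\ell$ be the probability of reaching $h_\ell$. We distinguish two kinds of stages.

*Stages whose trunk contains a toll.* Such a stage sends probability at most $w_\ell\eta$ to $B$, and at least $w_\ell(1-\eta)\rho\ge w_\ell\rho/2$ to $\bot$. Summing over these stages, their contribution to $p_B$ is at most
$$\frac{2\eta}{\rho}\,p_\bot\le\frac\varepsilon2 .\tag{2}$$

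*Stages whose trunk contains no toll.* Every lane edge out of a vertex $y_{j,v}$ leads to a toll. The trunk therefore visits all of $c_0,\dots,c_m$. For each $j$, it visits a vertex $y_{j,v}$ at which the policy selects $c_j$.

Let $I_\ell$ be the set of $v$ such that the policy follows the lane at $s_v$ and at every $y_{j,v}$. Each edge of $G$ has an endpoint outside $I_\ell$, so $I_\ell$ is independent.

A trajectory from $s_v$ that returns from its lane to the spine arrives at some $c_j$. This vertex lies on the trunk, so the trajectory continues to $h_{\ell+1}$. Thus $s_v$ can lead to $B$ within the stage only if $v\in I_\ell$. The stage contributes at most
$$\frac{\eta|I_\ell|}{n}=\frac{\kappa|I_\ell|}{k}\tag{3}$$
to $p_B$.

Since $p_B>\varepsilon$, (2) shows that a stage of the second kind exists. Let $I$ be the largest of the sets $I_\ell$ over such stages. Combining (2) and (3),
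$$\varepsilon<p_B\le\frac\varepsilon2+\frac{L\kappa|I|}{k}\le\frac\varepsilon2+\frac{2|I|}{\varepsilon k}.$$
Hence $|I|>\varepsilon^2k/4$. The trunks and the sets $I_\ell$ can be read from the policy in polynomial time. ∎

### A.4 Proof of Theorem 2

By acyclicity, a trajectory enters each copy of the switch at most once. It enters through the source of that copy, so its exit law depends only on the policy inside the copy.

For the first claim, use Lemma 2(1) in each copy to imitate the randomized decision that the copy replaces. Couple the two networks one vertex of $\mathcal N$ at a time. Each copy breaks the coupling with probability at most $2\varepsilon$, which gives the bound $2J\varepsilon$.

For the second claim, compute the exit probabilities of every copy. If both exits of some copy have probability greater than $\varepsilon$, apply Lemma 2(2). Otherwise, let $\mu'$ select the more likely exit of each copy.

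Couple the trajectories of $\mu$ and $\mu'$ by using the same outcomes at the chance vertices of $\mathcal N$. They reach the same terminal unless the trajectory of $\mu$ reaches $\bot$ or takes an exit not selected by $\mu'$. The first event contributes nothing to $\mathbb E_\mu f$. The second has probability at most $J\varepsilon$. ∎

### A.5 Proof of Theorem 3

Sufficiency is Theorem 1. For necessity, suppose that a polynomial-time algorithm solves $\mathcal{APX}(a)$, where
$$\sigma:=\sum_{i=0}^K(1-a_i)>1 .$$
Let $\mathcal I=\{i:a_i<1\}$ and $p_i=(1-a_i)/\sigma$. Then $p$ is a probability vector supported on $\mathcal I$. For $i\in\mathcal I$, we have $1-p_i-a_i=(1-a_i)(1-1/\sigma)>0$. Choose a constant $\varepsilon$ such that
$$1-p_i-a_i>3K\varepsilon\qquad(i\in\mathcal I).\tag{4}$$

**Step 1 (The instance).** Let $\mathcal N$ be a chain of $|\mathcal I|-1\le K$ decision vertices that selects one of the terminals $o_i$, $i\in\mathcal I$. For $0\le i\le K$, let $f_i$ equal $0$ at $\bot$, equal $0$ at $o_i$ when that terminal exists, and equal $1$ at all other terminals.

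On $\mathcal N[G,k,\varepsilon]$, use the reward $f_0$. For $i\ge1$, use the cost $1-f_i$ with budget $d_i=p_i+2K\varepsilon$.

**Step 2 (The output reveals an independent set).** Suppose that $k\le\alpha(G)$. A randomized policy of $\mathcal N$ realizes the law $p$. By Theorem 2(1), some deterministic policy satisfies
$$\mathbb E f_i\ge1-p_i-2K\varepsilon\qquad(0\le i\le K).$$
So the instance is feasible, and $R^*\ge1-p_0-2K\varepsilon$. By (4), the output $\mu$ of the algorithm satisfies
$$\mathbb E_\mu f_i\ge1-p_i-a_i-2K\varepsilon>K\varepsilon\qquad(i\in\mathcal I).$$

Any deterministic policy $\mu'$ of $\mathcal N$ reaches one terminal $o_i$ with certainty, and so has $\mathbb E_{\mu'}f_i=0$. This excludes the second alternative in Theorem 2(2). We therefore obtain an independent set of size greater than $\varepsilon^2k/4$.

**Step 3 (Conclusion).** Run this procedure for $k=1,\dots,n$, stopping the algorithm at its polynomial time bound, and keep the largest independent set found. The run with $k=\alpha(G)$ shows that this approximates $\alpha(G)$ within the constant factor $4/\varepsilon^2$. By (F2), $\mathrm P=\mathrm{NP}$.

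For the quantitative statement, take $K=1$ and $\varepsilon=1/\lceil n^{1/4}\rceil$. Equal tolerances give $p_0=p_1=1/2$. The instance has
$$n\le|\mathbf X|=O\big((n^4/\varepsilon^3)^2\big)=O(n^{19/2})$$
states. Hence
$$|\mathbf X|^{-1/40}=\Omega(n^{-19/80}),\qquad\text{so}\qquad |\mathbf X|^{-1/40}/\varepsilon\to\infty .\tag{5}$$
Thus (4) holds for large $n$. The same steps approximate $\alpha(G)$ within $4/\varepsilon^2=O(\sqrt n)$, which again gives $\mathrm P=\mathrm{NP}$ by (F2). ∎

### A.6 Proof of Corollary 1

Use a single switch with $\varepsilon=1/\lceil n^{1/4}\rceil$. Give reward $1$ to $A$ and $B$, and reward $0$ to $\bot$. The worst-case reward of a policy is then $\min\{p_A,p_B\}$.

For $k=\alpha(G)$, Lemma 2(1) shows that the optimum is at least $1/2-2\varepsilon>1/4$. By (5), for large $n$ the supposed algorithm returns a policy with $\min\{p_A,p_B\}>\varepsilon$. Lemma 2(2), applied for all $k$ as in Step 3 above, gives an $O(\sqrt n)$ approximation of $\alpha(G)$. The claim follows from (F2). ∎

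### A.7 Proof of Theorem 4

**Step 1 (The instance).** Fix $\varepsilon\le\gamma/20$. Number the vertices of $\mathcal S(G,k,\varepsilon)$, including its terminals, as $1,\dots,N$ in topological order, with the source first. Give every vertex two actions $u\in\{0,1\}$. At a chance vertex, the two actions have the same effect. At a terminal, both lead to an extra vertex $N+1$. Put
$$t_v=4v,\qquad \bar t=t_{N+1},\qquad \phi=1+\frac2\varepsilon,\qquad W=\frac{2\bar t}{\varepsilon},\qquad U_W=\frac{W(W+1)}2 .$$
The horizon is $\bar t+W$, and the utilization requirement is $\overline U=U_W/4$.

The stations are an origin $O$, a hub $H$ and two relays $P_0,P_1$. The vehicle starts free at $O$. For $v\le N$ and $u\in\{0,1\}$, there are the following request streams and no others.

| Time | Trip | Duration $\Delta$ | Fare |
|---|---|---|---|
| $0$ | $O\to H$ | $3$ | $-\phi(\bar t-4)$ |
| $t_v$ | $H\to P_u$ | $1$ | $3\phi$ |
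| $t_v+2$ | $P_u\to H$ | $t_{v'}-t_v-3$ | $\phi\,(t_{v'}-t_v-3)$ |

In the last row, each request draws $v'$ independently from the successor law of action $u$ at $v$. We modify this row at two vertices:

- For $v=B$, the fare is increased by $1$.
- For $v=A$, the duration is replaced by $W$ and the fare is unchanged.

Within each stream, all requests tie in the ranking. The served request therefore has the stated law.

Each of the $4N+1$ streams has Poisson rate $\Lambda$. Let $\mathcal E$ be the event that every stream contains a request. Choose an integer $\Lambda$ of logarithmic size so that
$$\mathbb P(\mathcal E^c)\le(4N+1)e^{-\Lambda}\le\frac{\varepsilon}{\phi\bar t}.\tag{6}$$
The horizon, durations and fares are polynomially bounded in $n$.

**Step 2 (Revenue and utilization of a trajectory).** A vehicle that does not leave $O$ at time $0$ has zero revenue and zero utilization. Suppose that it leaves. Say that it *idles* if it is free and does not depart in some slot of $[4,\bar t)$.

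A vehicle that never idles is free at the hub at the times $t_v$ along a path of the switch.

An outbound trip and the next return trip together earn $\phi$ for each slot of $[4,\bar t)$ that they occupy, apart from the unit bonus at $B$. An outbound trip with no return earns $3\phi$ and, with the idling that follows, accounts for at least four slots. The bonus can be collected at most once. Including the initial negative fare, we get
$$\text{revenue}=\mathbf 1\{\text{the path reaches }B\}\ \text{ if the vehicle never idles},\qquad \text{revenue}\le1-\phi\ \text{ otherwise}.\tag{7}$$
In all cases, the revenue lies in $[-\phi\bar t,1]$.

The trip of duration $W$ can be taken at most once, and contributes exactly $U_W$ to $\sum_t\tau_t$. All other trips end by time $\bar t$, and together contribute at most $\bar t^{\,2}\le\varepsilon U_W$.

**Step 3 (A good policy exists).** Suppose that $k\le\alpha(G)$. Lemma 2(1) gives a switch policy with $p_A,p_B\ge1/2-2\varepsilon\ge2/5$. Let the vehicle leave $O$, choose relays according to this policy, and always accept the return trip. On $\mathcal E$, it never idles.

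By (6) and (7), the expected revenue is at least $\frac25(1-\varepsilon)-\varepsilon>\frac14$. The utilization is at least $\frac25(1-\varepsilon)U_W>\overline U$. So the instance is feasible, and its optimal revenue exceeds $1/4$.

**Step 4 (Decoding the output).** The supposed algorithm then returns a policy with revenue at least $\gamma/4\ge5\varepsilon$ and utilization at least $5\varepsilon U_W$. This policy must request the trip out of $O$ at time $0$.

Define a switch policy that takes action $u$ at $v$ if the vehicle policy names $P_u$ in state $(t_v,H,0)$, and takes action $0$ if it names neither relay. Let $p_A,p_B$ be its exit probabilities, and let $\iota=\mathbb P(\text{the vehicle idles}\mid\mathcal E)$.

Conditionally on $\mathcal E$, the vehicle follows this switch policy until it first idles. By (7),
$$5\varepsilon\le\mathbb E[\text{revenue}]\le\mathbb P(\mathcal E)\Big(p_B-\frac{2\iota}{\varepsilon}\Big)+\mathbb P(\mathcal E^c).$$
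The right side would be negative if $\iota>\varepsilon$. Hence $\iota\le\varepsilon$. The same inequality gives $p_B\ge4\varepsilon$.

The long trip is taken with probability at most $p_A+\iota+\mathbb P(\mathcal E^c)\le p_A+2\varepsilon$. The utilization is therefore at most $(p_A+3\varepsilon)U_W$, so $p_A\ge2\varepsilon$.

Lemma 2(2) now yields an independent set of size greater than $\varepsilon^2k/4$. Trying all $k$ approximates $\alpha(G)$ within a constant factor, and (F2) gives $\mathrm P=\mathrm{NP}$. ∎

### A.8 Proof of Theorem 5

**Step 1 (Likely histories).** Call a history $(x_0,\dots,x_t)$ *likely* if its probability under $\nu$ exceeds $1/M$. The initial history is likely, and prefixes of likely histories are likely. There are at most $M-1$ likely histories at each time.

An *exit history* is a history of positive probability that is not likely, but whose immediate prefix is likely. There are at most $MT|\mathbf X|$ exit histories. They describe disjoint events, each of probability at most $1/M$. If there are none, $\nu$ can be implemented by storing the index of the current likely history, and we are done.

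Let $t^*$ be the last time with exactly $M-1$ likely histories, with $t^*=-1$ if there is no such time. The exit histories that end by time $t^*$ have total probability less than $1-(M-1)/M=1/M$. Put them in one group, and let every later exit history form its own group. Each group has probability at most $1/M$.

**Step 2 (Replacing the continuations).** Keep the actions of $\nu$ on likely histories. The last states of the exit histories define a sub-probability distribution on $\mathbf X$. Apply Lemma 1 to it, with budget $d$ minus the expected cost incurred on likely histories. The continuation of $\nu$ meets this budget.

Order the groups. Let $Z_j$ be the total reward–cost pair obtained by continuing with $\mu^+$ on the first $j$ groups and with $\mu^-$ on the others.

From every state, both policies maximize $R-\theta D$, and $\mu^+$ costs at least as much as $\mu^-$. The points $Z_j$ therefore lie on a line, and both of their coordinates are nondecreasing in $j$. Consecutive points differ by at most $1/M$ in each coordinate.

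By Lemma 1, there are $j$ and $p\in[0,1]$ such that $(1-p)Z_j+pZ_{j+1}$ has reward at least $R(\nu)$ and cost at most $d$.

- If $p/M\le a_0$, choose $Z_j$. It meets the budget and has reward at least $R(\nu)-a_0$.
- Otherwise, choose $Z_{j+1}$. It has reward at least $R(\nu)$ and exceeds the budget by at most $(1-p)/M<a_1$.

**Step 3 (Counting memory states).** Up to time $t^*$, use at most $M-1$ memory values to identify the likely histories. One further value suffices for all trajectories that have exited, since they belong to one group and follow the same Markov policy.

After time $t^*$, there are at most $M-2$ likely histories. Two further values distinguish $\mu^-$ from $\mu^+$. The state contains the time, so in both periods the new memory value is a function of $(x_t,m_t,x_{t+1})$.

The construction needs the actions of $\nu$ only on likely histories, and it otherwise runs in polynomial time. Applying it to the policy given by (F3), whose reward is at least $R^*-\delta$, proves the algorithmic statement. ∎
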